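# Greedy Group Utility Maximization by Double Counting

Claude

*Autonomous unpublished manuscript*

A summary of a user-item matrix consists of $k$ sets of $l$ items, and each user is served by the set that it scores highest. Wang, Wang, Long and Miao proved that, for a nonnegative matrix, choosing the sets greedily attains at least $1-\frac1e$ of the optimal total utility. Their proof establishes submodularity by cases and then invokes the theorem of Nemhauser, Wolsey and Fisher. We give a self-contained proof that adds up one table by rows and by columns. It covers every nonnegative matrix, all feasible $k$ and $l$, and every tie-breaking rule, and it gives the classical sharper factor $1-(1-\frac1k)^k$. It needs no submodularity, telescoping sum, formula for marginal gains, or duality. The guarantee and its final recurrence are known. What we simplify is the argument that leads to the recurrence.

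CCS Concepts: • **Theory of computation** → **Design and analysis of algorithms**; • **Information systems** → **Summarization**.

Additional Key Words and Phrases: Group utility maximization, Greedy algorithm, Double counting

## 1 INTRODUCTION

A large table of ratings is easier to read when its users are divided into a few groups, each described by a few preferred items. The *Group Utility Maximization* (GUM) problem [9] asks for the description of this kind with the largest total utility. The main guarantee for GUM is Theorem 4 of [9]: on a nonnegative matrix, Greedy algorithm is a $(1-\frac1e)$-approximation.

### 1.1 Motivation

The usual proof adds the whole optimal summary to the current one. It must then relate the gain of this joint addition to the gains of single additions, which is the purpose of submodularity. In GUM the joint addition is unnecessary, because a user needs only *one* of the optimal itemsets to reach its optimal utility. We can try these itemsets separately and record the outcomes in a table.

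Table 1. A rating matrix with items $a,b,c$, followed by the utilities obtained by adding one optimal item to $a$.

| | $a$ | $b$ | $c$ | Add $b$ to $a$ | Add $c$ to $a$ |
|---|---|---|---|---|---|
| $r_1$ | 2 | 4 | 0 | **4** | 2 |
| $r_2$ | 2 | 0 | 4 | 2 | **4** |

**Example 1.** Take $k=2$ and $l=1$ in Table 1. The optimal items are $b$ and $c$, with utility 8. Greedy algorithm may start with $a$, with utility 4. In the last two columns, each user receives its optimal utility once and its current utility once. These columns therefore total $8+4$, so one of them totals at least 6. Hence the next greedy step closes at least half of the gap between 4 and 8. □

The general proof is this count with $k$ columns.

### 1.2 Contributions

1. (Section 4.1) We prove Theorem 4 of [9] at full strength from the definitions, using no lemma or cited result.
2. (Sections 4.2 and 4.3) From the same count we recover two known kinds of guarantee. One is a weaker bound for matrices with negative entries. The other is the expected factor $1-\frac1e-\epsilon$ for the sampling variant on nonnegative matrices.
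3. (Section 5) We compare the proof with the shortest earlier arguments known to us. We also show that, for nonnegative matrices, the count applies to a constrained variant whose objective need not be submodular.

## 2 RELATED WORK

We discuss four lines of work: submodular maximization, facility location and segmentation, maximum coverage, and clustering.

**Submodular maximization.** Nemhauser, Wolsey and Fisher [8] proved the factor $1-(1-\frac1k)^k$ for every monotone submodular function that vanishes on the empty set. Alexanderian [1] gives a recent complete exposition, including a short proof that a sum of row maxima is submodular. Chakrabarty and Cote [2] give a dual-fitting analysis. These results cover more objectives than ours. The recurrence that ends our proof is the one used in this literature.

**Facility location and segmentation.** If itemsets are viewed as facilities, GUM is an instance of the location problem of Cornuéjols, Fisher and Nemhauser [3]. They obtained the greedy bound through Lagrangian relaxation and showed that it is tight. GUM is also a weighted form of the catalog segmentation problem of Kleinberg, Papadimitriou and Raghavan [6]. Their greedy analysis uses *meta-submodularity*, which requires diminishing returns only over nonempty sets.

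**Maximum coverage.** Hochbaum and Pathria [4] analyze greedy weighted coverage by a pigeonhole argument, and Young [10] compares the greedy choice with a random set drawn from the optimum. Our column sums make the same comparison with an average optimal choice. To apply the coverage results to GUM with real scores, one must first encode the utility as a weighted coverage function.

**Clustering.** The closest argument that we know is that of Hsu and Telgarsky [5] for bi-criteria $k$-medians and $k$-means. They bound the progress of a greedy step on each cluster of a reference solution and obtain a recurrence with factor $1-\frac1k$. Thus the idea of bypassing submodularity by assigning each point to one optimal center is not ours. We use it user by user, so that the main proof needs neither clusters nor their gains.

## 3 PROBLEM STATEMENT

We follow the notation of [9]. A matrix $\mathcal D\in\mathbb R^{N\times M}$ has users $r_1,\dots,r_N$ as rows and items $1,\dots,M$ as columns, with entries $r_{ic}$. An *$l$-itemset* is a set of $l$ items, and $\mathcal X$ is the collection of all $l$-itemsets. For $X\in\mathcal X$ and nonempty $\mathbb X\subseteq\mathcal X$, put

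$$g(r_i,X)=\sum_{c\in X}r_{ic},\qquad h(r_i,\mathbb X)=\max_{X\in\mathbb X}g(r_i,X),\qquad f(\mathbb X)=\sum_{i=1}^N h(r_i,\mathbb X).$$

Set $h(r_i,\emptyset)=0$ and $f(\emptyset)=0$. An itemset attaining the maximum in $h(r_i,\mathbb X)$ is a *favorite* of $r_i$ in $\mathbb X$.

**Definition 1 (GUM Problem).** The input is $\mathcal D$ together with integers $1\le l\le M$ and $1\le k\le|\mathcal X|$. The task is to maximize $f(\mathbb X)$ over all $\mathbb X\subseteq\mathcal X$ with $|\mathbb X|=k$. We fix a maximizer $\mathbb X^*$ and write $f^*=f(\mathbb X^*)$. □

## 4 GREEDY ALGORITHM

Algorithm 1 is the Greedy algorithm of [9]. There it is stated as maximizing $f(\mathbb X_t\cup\{X\})-f(\mathbb X_t)$. We omit the second term, which does not depend on $X$.

> **Algorithm 1: Greedy algorithm**
>
> **Input:** $\mathcal D$, $k$, $l$.
>
> 1. Set $\mathbb X_0=\emptyset$.
> 2. For $t=0,\dots,k-1$, choose any $X\in\mathcal X\setminus\mathbb X_t$ maximizing $f(\mathbb X_t\cup\{X\})$, and set $\mathbb X_{t+1}=\mathbb X_t\cup\{X\}$.
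> 3. Return $\mathbb X_k$.

### 4.1 Approximation Factor

**Theorem 1.** *If $\mathcal D$ is nonnegative, every run of Algorithm 1 satisfies*

$$f(\mathbb X_k)\ \ge\ \Big(1-\big(1-\tfrac1k\big)^k\Big)f^*\ \ge\ \big(1-\tfrac1e\big)f^*.$$

*Proof.* Fix $0\le t<k$. Form the $N\times k$ table whose entry for user $r_i$ and itemset $X\in\mathbb X^*$ is $h(r_i,\mathbb X_t\cup\{X\})$.

*Rows.* In row $i$, the entry at a favorite of $r_i$ in $\mathbb X^*$ is at least $h(r_i,\mathbb X^*)$. Each of the other $k-1$ entries is at least $h(r_i,\mathbb X_t)$, because the user keeps its earlier options (for $t=0$, because $\mathcal D$ is nonnegative).

*Columns.* Column $X$ sums to $f(\mathbb X_t\cup\{X\})\le f(\mathbb X_{t+1})$. For $X\notin\mathbb X_t$ this is the greedy rule, and otherwise $\mathbb X_t\cup\{X\}\subseteq\mathbb X_{t+1}$.

Adding up the table both ways gives

$$f^*+(k-1)f(\mathbb X_t)\ \le\ k\,f(\mathbb X_{t+1}),\tag{1}$$

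that is, $f^*-f(\mathbb X_{t+1})\le(1-\frac1k)(f^*-f(\mathbb X_t))$. Since $f(\mathbb X_0)=0$, we conclude that $f^*-f(\mathbb X_k)\le(1-\frac1k)^kf^*\le f^*/e$. □

This completes the proof of the main theorem. It relies on nothing in the remaining sections.

### 4.2 General Matrices

The proof of Equation (1) uses the signs of the entries only when $t=0$. Starting one step later gives a bound of the kind obtained in [3, 6].

**Theorem 2.** *For any real matrix $\mathcal D$ and $k\ge2$, every run of Algorithm 1 satisfies*

$$f^*-f(\mathbb X_k)\le\big(1-\tfrac1k\big)^{k-1}\big(f^*-f(\mathbb X_1)\big).$$

*Proof.* Apply Equation (1) for $t=1,\dots,k-1$. □

**Example 2.** Subtract 2 from every rating in Table 1, which gives the rows $(0,2,-2)$ and $(0,-2,2)$. Greedy algorithm may select $a$ and then $b$, with utility 2, while $f^*=4$. So Theorem 2 holds with equality here, and the factor $1-\frac1e$ fails. Moreover, $b$ gains 0 when added to the empty summary and 2 when added to $a$. The submodularity asserted for general matrices in [9, Theorem 3] must therefore be restricted to nonempty summaries. The nonnegative case is unaffected. □

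### 4.3 Random Sampling

Let $n=|\mathcal X|$, $0<\epsilon<1$ and $s=\min\{n,\lceil\frac nk\ln\frac1\epsilon\rceil\}$. At step $t$, *Stochastic-Greedy* [7, 9] draws a fresh uniform sample of $\min\{s,n-t\}$ distinct unselected itemsets and adds the best of them. The following guarantee is due to Mirzasoleiman et al. [7]. For GUM it also follows from the row count.

**Theorem 3.** *If $\mathcal D$ is nonnegative, Stochastic-Greedy satisfies $\mathbb E f(\mathbb X_k)\ge(1-\frac1e-\epsilon)f^*$.*

*Proof.* Condition on $\mathbb X_t$. Draw the sample by ordering all of $\mathcal X$ uniformly at random and taking the first $\min\{s,n-t\}$ unselected itemsets. Let $Y$ be the first member of $\mathbb X^*$ in this order, and let $A$ be the event that $Y$ is in one of the first $s$ positions.

By symmetry, $Y$ is uniform on $\mathbb X^*$ and independent of $A$. The probability $p=\Pr(A)$ depends only on $n,k,s$. If $s=n$ then $p=1$, and otherwise $1-p\le(1-\frac kn)^s\le\epsilon$.

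On $A$, the itemset $Y$ is either sampled or already selected, so $f(\mathbb X_{t+1})\ge f(\mathbb X_t\cup\{Y\})$. The row count in Theorem 1 does not depend on how $\mathbb X_t$ was chosen, and it gives

$$\mathbb E\big[f(\mathbb X_t\cup\{Y\})\mid A\big]\ge\tfrac1kf^*+\big(1-\tfrac1k\big)f(\mathbb X_t).$$

Outside $A$ we still have $f(\mathbb X_{t+1})\ge f(\mathbb X_t)$. Removing the conditioning, we obtain

$$\mathbb E[f^*-f(\mathbb X_{t+1})]\le\big(1-\tfrac pk\big)\,\mathbb E[f^*-f(\mathbb X_t)].$$

After $k$ steps the expected gap is at most $e^{-p}f^*$, and $e^{-p}\le\frac1e+(1-p)\le\frac1e+\epsilon$. □

## 5 EVALUATION

Section 5.1 identifies the steps that our proof removes. Section 5.2 checks that the count does not depend on submodularity implicitly.

### 5.1 Comparison with Earlier Proofs

Every route in Table 2 uses the greedy rule and the fact that extra options cannot hurt a user. Every route ends by iterating a recurrence such as Equation (1). The table lists the remaining work when each is applied to GUM. Here $u_i=h(r_i,\mathbb X_t)$ and $x^+=\max\{x,0\}$.

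Table 2. Ways of reaching Equation (1).

| Route | Remaining work |
|---|---|
| Submodularity [1, 8, 9] | Prove diminishing returns. Pass to $\mathbb X_t\cup\mathbb X^*$, telescope along a chain of summaries, and apply diminishing returns to each term. |
| Lagrangian bound [3], stripped of linear programming | Express each marginal gain as $\sum_i(g(r_i,X)-u_i)^+$. Bound $h(r_i,\mathbb X^*)-u_i$ by a sum of positive parts, and exchange the sums. |
| Coverage [4] | Build a weighted universe of (user, score threshold) pairs and check that it represents $f$. Apply pigeonhole to the uncovered part of the optimum. |
| Cluster by cluster, adapted from [5] | Partition the users by the optimum. Bound the greedy gain from below by the improvement on each cluster, and average over the clusters. |
| Theorem 1 | Bound the entries of one table directly from the definition of $h$, and exchange the sums. |

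Compared with the standard proof, including its streamlined form in [1], we remove both the submodularity lemma and the telescoping argument that uses it. Compared with the coverage proof, we remove the reduction.

The saving over the other two routes, once they are pared down as in Table 2, is smaller. Subtracting $ku_i$ from both sides of our row bound gives the positive-part inequality, and grouping the rows by favorite leads to the cluster argument. The difference is that we count utilities rather than changes in utility, so no gain has to be computed or split among clusters. We claim this economy of proof, and not a new inequality.

### 5.2 Groups with Constraints

Suppose that only certain sets of users are *admissible* as groups. We assume that the empty set is admissible, as is every subset of an admissible set. Size limits and conflicts between users are examples.

A summary is now a list of itemsets, with repetition allowed. Its utility $F$ is the largest total score obtainable by assigning disjoint admissible groups to the entries of the list, one group per entry. Unassigned users score 0. A greedy step appends an itemset that maximizes $F$. We make no claim about the cost of computing this step.

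**Example 3.** Take $l=1$, items $a,b,c$, and users $r_1=(1,1,0)$, $r_2=(1,0,1)$, $r_3=(1,0,0)$. Forbid $r_3$ from sharing a group with anyone. Then $F(a)=F(a,b)=F(a,c)=2$ and $F(a,b,c)=3$. Adding $b$ raises the gain of $c$ from 0 to 1, so $F$ is not submodular. □

**Theorem 4.** *If $\mathcal D$ is nonnegative and the admissible groups are as above, then $k$ greedy steps attain at least $1-(1-\frac1k)^k$ of the maximum of $F$ over lists of length $k$.*

*Proof.* Let $(D_1,X_1^*),\dots,(D_k,X_k^*)$ be the groups and itemsets of an optimal solution. Let $v_i$ be the score of $r_i$ in this solution, and let $u_i$ be its score in a best grouping for the current list. Form the table whose $(i,j)$ entry is $v_i$ if $r_i\in D_j$ and $u_i$ otherwise.

Row $i$ sums to at least $v_i+(k-1)u_i$. Indeed, equality holds if $r_i$ lies in some $D_j$, and otherwise $v_i=0\le u_i$.

Column $j$ lists the scores after the users of $D_j$ leave their current groups and form a new group with itemset $X_j^*$. All resulting groups are admissible, so the column sum is at most the next greedy value. Thus Equation (1) holds for $F$, and we finish as in Theorem 1. □

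One can restore submodularity here by enlarging the ground set to (group, itemset) pairs. The count needs no such reformulation.

## 6 CONCLUSION

The greedy guarantee for GUM on a nonnegative matrix follows from trying the $k$ optimal itemsets one at a time. Each user reaches its optimal utility in at least one trial and loses nothing in the others, while the greedy choice is at least as good as every trial. The argument relies on each user being served by a single itemset, so it does not replace the theorem of [8] for arbitrary submodular functions.
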